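# Linear Programs and Redundant Inequalities: A Polynomial Bound for the Generalized Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of $n$ linear inequalities $A^Ty\le c$ can be solved by applying the generalized Newton method with exact line search to the sum of the squared violations. We show that this method becomes polynomial once $O(n^2L^2)$ redundant inequalities are appended. Each of them combines two given inequalities, with powers of two as coefficients. Here $L$ is a known upper bound for $\log_2(n\kappa)$, and $\kappa$ is the circuit imbalance of $(A,I)$. In exact arithmetic and with step lengths at most one, the method finds an exact solution or detects infeasibility in $O(n^6L^5)$ steps, for every right-hand side and every starting point. For integer $A$, with $\kappa$ replaced by the largest subdeterminant, the unrestricted line search needs $O(n^6L^4(n+L))$ steps. Consequently, every linear program with integer data is solved in polynomially many Newton steps on one explicit convex piecewise quadratic function.

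**Key words:** *linear program, piecewise quadratic function, generalized Newton method, circuit imbalance*

**Mathematics Subject Classification:** *90C05, 49M15*

## 1 Introduction

This paper deals with the system of linear inequalities

$$(S)\qquad A^Ty\le c,\qquad A\in\mathbb R^{m\times n},$$

and, through their optimality conditions, with the linear programs

$$(P)\quad \min\{c^Tz \mid Az=b,\ z\ge0\},\qquad\qquad (D)\quad \max\{b^Ty\mid A^Ty\le c\}.$$

The solutions of $(S)$ are the zeros of $f_0(y)=\frac12\|(A^Ty-c)^+\|_2^2$. Han [9] minimized $f_0$ by Newton's method with exact line search and proved finite termination; see also [1]. Related methods for linear programs are studied in [13, 14].

Hauk and Jarre [10] applied this approach to the optimality conditions of $(P)$ and $(D)$ and looked for a polynomial bound on the number of steps. Their formal question concerns the Newton path, which changes direction whenever a new quadratic piece is entered. That path solves a parametric linear complementarity problem with a symmetric positive definite matrix, and the examples of Fathi [7] make it exponentially long. The Lawson–Hanson method for nonnegative least squares is exponential as well [5]. The experiments in [10] use the exact line search, which took very few steps. To our knowledge, no polynomial bound for it on a piecewise quadratic formulation of general linear programs has been published.

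Polynomial bounds are known for other Newton-type methods. They use an interior starting point, as in the methods of Karmarkar [12] and of Iri and Imai [11], or a controlled smoothing parameter, as in [3]. Bounds that do not depend on the right-hand side were obtained by Tardos [16] through variable fixing, and by Vavasis and Ye [17] and Dadush et al. [2] through layered least squares steps. A recent preprint [18], which we do not use, announces a strongly polynomial algorithm.

We keep Han's method and change the description of the feasible set. To $(S)$ we append multiples of the inequalities

$$(a_i^Ty-c_i)+2^{-k}(a_j^Ty-c_j)\le0$$

for all $i,j$ and a range of $k$. The Newton method for the enlarged system then terminates exactly, from every starting point, in a number of steps polynomial in $n$ and $\log\kappa$, where $\kappa$ depends on $A$ alone. It needs no interior point, nondegeneracy assumption, parameter update, layering or rounding. Redundant constraints are known to slow down path-following methods [4], whereas here they are the source of the polynomial bound.

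The result requires a known bound for $\kappa$ and counts steps in exact arithmetic. For integer $A$ the line search is unrestricted, and for real $A$ it runs over $[0,1]$. Our exponents, which we have not optimized, are larger than those of [2, 17]. The contribution is that this elementary method has a bound of the same type.

Section 2 defines the function, states the main theorem and analyzes a single Newton direction. Section 3 counts the steps.

### Notation

We write $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=(-\alpha)^+$. The matrix $A$ has rank $m\le n$ and columns $a_i$. A *slack vector* is a vector $s=c-A^Ty$. It need not be nonnegative.

A nonzero vector in a subspace is *elementary* if its support is minimal. Let

$$\mathcal W=\{(A^Tv,v)\mid v\in\mathbb R^m\}.$$

The *circuit imbalance* $\kappa$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector of $\mathcal W$; see [2, 6]. If $A$ is integer and $\Delta_A$ is its largest absolute subdeterminant, Cramer's rule gives $\kappa\le\Delta_A$.

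We use the conformal decomposition of [15]. Every $x\in\mathcal W$ is a sum of at most $m$ elementary vectors $g$ such that $g_i\ne0$ implies $g_ix_i>0$. In particular, there is no cancellation in this sum.

**Assumption 1** *An integer $L\ge30$ with $2^L\ge n\kappa$ is given.*

We set

$$K=6L^2,\qquad \Lambda=2^{17}nL,\qquad w_k=4^{-\lfloor k/L\rfloor}\quad(k\ge0).$$

The following facts are used throughout:

$$n\le2^L,\qquad \sum_{k\ge0}w_k\le2L,\qquad w_K=2^{-12L},\qquad w_k\le4w_\ell\ \text{ if } k\ge\ell-L. \tag{1}$$

## 2 Newton's Method for a Redundant System

### 2.1 The Function and the Algorithm

A *term* is a triple $t=(i,j,k)$ with $1\le i,j\le n$ and $0\le k\le K$. For $x\in\mathbb R^n$ put $x_t=x_i+2^{-k}x_j$ and $w_t=w_k$. Define

$$\Psi(s)=\frac12\sum_t w_t\,(s_t^-)^2,\qquad f(y)=\Psi(c-A^Ty). \tag{2}$$

Thus $f$ is the function $f_0$ of a system of $n^2(K+1)$ consequences of $(S)$. The terms with $i=j$ are positive multiples of the given inequalities, so $f(y)=0$ exactly when $y$ solves $(S)$. The function $\Psi$ depends only on $n$ and $L$.

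Let $\gamma=\gamma(s)=\max_i s_i^-$ be the largest violation. The terms $(i,i,0)$ and the bound $s_t^-\le2\gamma$ give

$$2\gamma^2\le2\sum_i(s_i^-)^2\le\Psi(s)\le4n^2L\gamma^2 . \tag{3}$$

A term is *active* at $s$ if $s_t<0$. Terms with $s_t=0$ may be declared active or inactive at will. Put

$$\langle x,z\rangle_s=\sum_{t\text{ active}}w_tx_tz_t,\qquad \|x\|_s^2=\langle x,x\rangle_s,\qquad F=-\nabla\Psi(s).$$

Every term contributes a nonnegative vector to $F$, and $F^Tx=-\langle s,x\rangle_s$.

The *generalized Newton step* $\Delta y$ is the minimizer of $\|s-A^T\Delta y\|_s$ of least Euclidean norm. This is the usual step, formed with the pseudoinverse when the Hessian is singular, as in [9, 10]. We write

$$d=-A^T\Delta y,\qquad \hat s=s+d,\qquad \nu=\|d\|_s .$$

For every $x$ in the range of $A^T$, the normal equations give

$$\langle\hat s,x\rangle_s=0,\qquad F^Tx=\langle d,x\rangle_s. \tag{4}$$

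Moreover,

$$\nu^2\le\|s\|_s^2=-F^Ts=2\Psi(s). \tag{5}$$

**Algorithm 1 (Generalized Newton method for $f$)**

1. *Choose any $y\in\mathbb R^m$ and $\bar\lambda\in\{1,\infty\}$.*
2. *If $f(y)=0$, stop: $y$ solves $(S)$.*
3. *Compute $\Delta y$. If $\Lambda\nu^2<\gamma^2$, stop: $(S)$ is infeasible.*
4. *Let $\lambda$ minimize $f(y+\lambda\Delta y)$ over $0\le\lambda\le\bar\lambda$. Replace $y$ by $y+\lambda\Delta y$ and go to Step 2.*

The minimum in Step 4 is attained, since the function is convex, piecewise quadratic and nonnegative. By Lemma 3 below, the test in Step 3 never stops the run on a feasible system. In that case Algorithm 1 with $\bar\lambda=\infty$ is Han's method for the enlarged system.

**Theorem 1** *Let Assumption 1 hold, and let $c\in\mathbb R^n$ and the starting point be arbitrary. In exact arithmetic, Algorithm 1 stops with a correct answer within the following numbers of steps.*

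*(a) If $\bar\lambda=1$, it takes $O(n^6L^5)$ steps.*

*(b) If $A$ is integer and $2^L\ge n\Delta_A$, it takes $O(n^6L^4(n+L))$ steps for either value of $\bar\lambda$.*

*(c) If, in addition to the hypotheses of (b), $c$ is integer and $\|c\|_\infty\le2^L$, it takes $O(n^5L^5)$ steps.*

*The implied constants are absolute.*

If the line search sorts its breakpoints, one step costs $O(n^3+n^2K\log(nK))$ arithmetic operations. We make no claim about the bit length of the iterates.

### 2.2 A Small Example

For small $\epsilon>0$ consider

$$-y_1\le0,\qquad 1+y_2-\epsilon y_1\le0,\qquad 1-y_2-\epsilon y_1\le0 .$$

Every solution has $y_1\ge1/\epsilon$, and $\kappa=1/\epsilon$. At $y=(-\epsilon,0)^T$ we have $f_0\approx1$, but the quadratic model of $f_0$ predicts a decrease of only about $\frac92\epsilon^2$. The first inequality is barely violated. It supplies curvature that holds $y_1$ near zero, and almost no gradient.

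In $f$, a large violation supplies gradient to the other inequalities too. If $s_i=-\gamma$ and $\gamma\le s_j\le2^K\gamma$, then

$$\sum_{k=0}^K\big((\gamma-2^{-k}s_j)^+\big)^2=\gamma^2\big(K-\log_2(s_j/\gamma)+O(1)\big).$$

So the redundant terms act like a logarithmic barrier whose parameter is set by the current violation. In the example, Lemma 3 shows that the model of $f$ predicts a decrease of order at least $1/\log(1/\epsilon)$.

The barrier ends at $s_j=2^K\gamma$, which permits exact termination. However, a slack beyond this range has no curvature and can block the line search. The weights $w_k$ deal with this. They decrease slowly enough to keep the Newton direction under control. At the same time, $w_K$ is so small that a blocking slack is carried well inside the range of the barrier.

### 2.3 The Structure of the Hessian

Fix a slack vector $s$ with $\gamma>0$, and an index $p$ with $s_p=-\gamma$.

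**Definition 1** *The level $\ell_j$ of an index $j$ is the least integer $\ell\ge1$ with $s_j\le2^{\ell-1}\gamma$. The index is inner if $\ell_j\le K-1$, and outer otherwise.*

With $\rho_j=\max\{s_j/\gamma,1\}$, an index is inner exactly when $\rho_j\le2^{K-2}$. If $\ell_j>1$, then $s_j>2^{\ell_j-2}\gamma$. Since all entries of $s$ are at least $-\gamma$,

$$(i,j,k)\text{ active}\ \Longrightarrow\ \ell_i=1\ \text{ and }\ s_j\le2^k\gamma. \tag{6}$$

In the other direction,

$$t=(p,j,k),\quad \ell_j\le k\le K\ \Longrightarrow\ s_t\le-\gamma/2 . \tag{7}$$

By (6), all active terms belong to

$$\mathcal N=\{(i,j,k)\mid \ell_i\le4,\ k\ge\min\{\ell_j,K\}-4\}.$$

We compare the Hessian with the diagonal form

$$[x]^2=\sum_{j\text{ inner}}w_{\ell_j}4^{-\ell_j}x_j^2 .$$

**Lemma 1** *For every $x\in\mathbb R^n$ we have $[x]^2\le32\|x\|_s^2$ and*

$$\sum_{t\in\mathcal N}w_tx_t^2\le\frac{\Lambda}{64}[x]^2+2^{12}n\,w_K4^{-K}\sum_{j\text{ outer}}x_j^2 . \tag{8}$$

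*Proof.* For inner $j$, the terms $t=(p,j,\ell_j)$ and $t'=(p,j,\ell_j+1)$ are active by (7). Both have weight at least $w_{\ell_j}/4$, and

$$x_t^2+x_{t'}^2\ge\tfrac12(x_t-x_{t'})^2=\tfrac18\,4^{-\ell_j}x_j^2 .$$

Summing over $j$ proves the first claim.

For (8), use $x_t^2\le2x_i^2+2\cdot4^{-k}x_j^2$. An index with $\ell_i\le4$ has $w_{\ell_i}=1$. Hence the first summands contribute at most $2\cdot2nL\cdot4^4[x]^2=2^{10}nL[x]^2$.

For fixed $j$ and $\ell=\min\{\ell_j,K\}$, the second summands contribute at most

$$2n\cdot4w_\ell\cdot\tfrac43\,4^{4-\ell}x_j^2\le2^{12}n\,w_\ell4^{-\ell}x_j^2 .$$

Finally, $2^{10}nL+2^{12}n\le2^{11}nL=\Lambda/64$. $\square$

### 2.4 The Newton Direction

The next lemma is a known form of Hoffman's bound; see [6]. We include its short proof.

**Lemma 2** *If $(S)$ is feasible, there is a slack vector $s^*\ge0$ with $\|s^*-s\|_\infty\le2^L\gamma$.*

*Proof.* Let $y^*$ be the solution nearest to $y$, with slack vector $s^*$. Decompose $(s^*-s,\,y-y^*)\in\mathcal W$ conformally.

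Each summand $(g,v)$ has an index $j$ with $g_j>0$ and $s_j^*=0$. Otherwise $y^*+\theta v$ would be a nearer solution for small $\theta>0$. For this index, $g_j\le s_j^*-s_j\le\gamma$, so $\|g\|_\infty\le\kappa\gamma$. There are at most $n$ summands. $\square$

We now bound the Newton decrement from below. As in Karmarkar's analysis [12], we test the direction toward a solution and use that the Euclidean norm of a nonnegative vector is at most the sum of its entries.

**Lemma 3** *If $(S)$ is feasible, then $\Lambda\nu^2\ge\gamma^2$.*

*Proof.* Take $s^*$ from Lemma 2. Write $s^*=u+v$, where $u$ keeps the entries with $\ell_j\le L+1$ and $v$ keeps the others.

If $\ell_j\le L+1$, the term $(p,j,\ell_j)$ and (7) give $F_j\ge2^{-\ell_j}\gamma/8$. Thus $F^Tu\ge\gamma[u]/8$. Since $u$ vanishes at the outer indices, (8) gives $\|u\|_s\le\sqrt\Lambda\,[u]/8$.

If $\ell_j\ge L+2$, then $s_j>2^L\gamma$, so $0\le v_j\le2s_j$. For an active term $(i,j,k)$ we have $v_i=0$ by (6), and $2^{-k}s_j\le s_i^-$. Summing a geometric series in $k$ and using (3), we obtain

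$$\|v\|_s^2\le\tfrac{16}3\,n\sum_i(s_i^-)^2\le3n\Psi(s).$$

The vector $x=s^*-s$ lies in the range of $A^T$. By (5) and $F^Tv\ge0$,

$$F^Tx\ge2\Psi(s)+\frac{\gamma[u]}8>0,\qquad \|x\|_s\le(\sqrt2+\sqrt{3n})\sqrt{\Psi(s)}+\frac{\sqrt\Lambda\,[u]}8 .$$

Because $\sqrt{\Psi(s)}\ge\gamma$, these bounds imply $\gamma\|x\|_s\le\sqrt\Lambda\,F^Tx$. By (4), $0<F^Tx\le\nu\|x\|_s$. The claim follows. $\square$

Lemma 1 bounds the relative change of a slack only up to the factor $w_{\ell_j}^{-1/2}$, which can be exponentially large. The next lemma removes this factor. Its proof uses that the nonzero entries of an elementary vector span at most $L$ binary orders of magnitude, and that the weights change by a factor of at most four over such a range.

**Lemma 4** *Let $V=\Lambda(1+\nu/\gamma)$. Then*

$$|d_j|\le\frac V{64}\,2^{\ell_j}\gamma\quad\text{for every inner } j,\qquad\qquad \|d\|_\infty\le2^{K+4L}\gamma. \tag{9}$$

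*Proof.* Let $J$ be the set of indices that occur in an active term. By (7) it contains all inner indices, and by (6) its members have level at most $K+1$. Put $E=2\gamma+12\nu$. We first prove

$$|d_j|\le5nE\,2^{\ell_j}\qquad(j\in J). \tag{10}$$

If $\ell_j<L$, Lemma 1 gives $|d_j|\le\sqrt{32}\,\nu\,2^{\ell_j}$, which implies (10). In particular, $|d_i|\le12\nu$ at level one.

Now let $j\in J$ have level $\ell\ge L$. Decompose $(d,-\Delta y)\in\mathcal W$ conformally. Add up the summands whose $j$-th entry exceeds $E2^\ell/n$ in absolute value, and let $g$ consist of the first $n$ entries of this sum. Then $g$ lies in the range of $A^T$, and

$$|d_j|\le|g_j|+E2^\ell,\qquad\qquad g_h\ne0\ \Longrightarrow\ |d_h|\ge|g_h|>E2^{\ell-L}. \tag{11}$$

Hence $g$ vanishes at level one.

For an active term $t=(i,h,k)$, it follows from (6) that $g_t=2^{-k}g_h$. Also

$$\hat s_t=(s_t+d_i)+2^{-k}d_h,\qquad |s_t+d_i|\le E,\qquad g_hd_h\ge g_h^2 .$$

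Therefore (4) yields

$$0=\langle\hat s,g\rangle_s\ge\sum_{t\text{ active}}w_t\,|g_t|\,(|g_t|-E). \tag{12}$$

A negative summand in (12) has $0<|g_t|<E$. By (11) this forces $k>\ell-L$, so $w_t\le4w_\ell$. For fixed $(i,h)$, the values $|g_t|$ below $E$ belong to a geometric sequence and sum to at most $2E$. The negative summands thus total at least $-8n^2w_\ell E^2$.

There is an active term $t=(i,j,k)$ with $k\le\ell$. If $\ell\le K$, take $(p,j,\ell)$. If $\ell=K+1$, take any active term containing $j$. This term has $w_t\ge w_\ell$, so (12) gives

$$|g_t|(|g_t|-E)\le8n^2E^2 .$$

Consequently $2^{-\ell}|g_j|\le|g_t|\le4nE$, and (10) follows from (11). Since $5nE\le60n(\gamma+\nu)\le V\gamma/64$, the first part of (9) is proved.

Every summand in the decomposition of $(d,-\Delta y)$ has a nonzero entry in $J$. Otherwise, deleting it would preserve $\|\hat s\|_s$ and shorten $\Delta y$. Hence

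$$\|d\|_\infty\le n\kappa\max_{j\in J}|d_j|.$$

By (3) and (5), $E\le36n\sqrt L\,\gamma$. So (10) gives

$$\|d\|_\infty\le2^L\cdot360n^2\sqrt L\cdot2^K\gamma\le2^{K+4L}\gamma.\qquad\square$$

## 3 The Number of Newton Steps

In this section feasibility is not assumed. Whenever a step is taken, Step 3 ensures that $\Lambda\nu^2\ge\gamma^2$. Primes denote quantities at the next iterate $s'=s+\lambda d$. We write $\phi(\theta)=\Psi(s+\theta d)$, so that $\dot\phi(0)=-\nu^2$ by (4).

### 3.1 A Global Rate of Decrease

**Lemma 5** *Let $0\le\theta\le1/V$ and $\tilde s=s+\theta d$. If $\tilde s_j>2^{K-4}\gamma$ for every outer $j$, then*

$$\dot\phi(\theta)\le-(1-\theta\Lambda)\nu^2 .$$

*Proof.* By (9) and the hypothesis, every entry of $\tilde s$ is at least $-2\gamma$, and

$$\tilde s_j>2^{\min\{\ell_j,K\}-4}\gamma\qquad\text{whenever }\ell_j>1 .$$

If $t=(i,j,k)$ has $\tilde s_t<0$, then $\tilde s_i\le2\gamma$ and $\tilde s_j\le2^{k+1}\gamma$. Hence $t\in\mathcal N$.

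Only terms of $\mathcal N$ therefore contribute to $\dot\phi(0)$ and $\dot\phi(\theta)$. Since $\alpha\mapsto\alpha^-$ is 1-Lipschitz,

$$\dot\phi(\theta)-\dot\phi(0)\le\theta\sum_{t\in\mathcal N}w_td_t^2 .$$

By Lemma 1, (9) and (1), the last sum is at most

$$\tfrac12\Lambda\nu^2+2^{12}n^2\,2^{-12L}\,2^{8L}\gamma^2\le\tfrac12\Lambda\nu^2+\tfrac12\gamma^2\le\Lambda\nu^2.\qquad\square$$

A single step may be very short. We show that this cannot happen many times in a row.

**Proposition 1** *Let $N=64(n+1)n^2L\Lambda^2=O(n^5L^3)$. Any $N$ consecutive steps of Algorithm 1 reduce $f$ by a factor of at least four.*

*Proof.* Assign to each step the number $\tau=\min\{\lambda V,1\}$.

We first bound the decrease in one step. Put $\theta=\tau/(2V)\le\lambda/2$. By (3) and descent, $\gamma'\le n\sqrt{2L}\,\gamma$. The point $s+\theta d$ lies in the first half of the segment $[s,s']$. For outer $j$ it follows that

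$$s_j+\theta d_j\ge(s_j-\gamma')/2>2^{K-4}\gamma .$$

Lemma 5 gives $\dot\phi(\theta)\le-\nu^2/2$. By convexity,

$$\Psi(s)-\Psi(s')\ge\phi(0)-\phi(\theta)\ge\frac{\tau\nu^2}{4V}.$$

The function $x^2/(1+x)$ is increasing for $x\ge0$, and $\nu/\gamma\ge\Lambda^{-1/2}$. Hence

$$\frac{\nu^2}V\ge\frac{\gamma^2}{2\Lambda^2}\ge\frac{\Psi(s)}{8n^2L\Lambda^2}. \tag{13}$$

Thus $\Psi(s')\le\Psi(s)\exp(-\tau/(32n^2L\Lambda^2))$. It remains to show that the numbers $\tau$ of any $n+1$ consecutive steps sum to at least one.

Suppose that their sum is smaller. In each of these steps $\lambda=\tau/V<1/V<1$, so $\dot\phi(\lambda)=0$. Since $\lambda\Lambda<1$, Lemma 5 shows that some outer index has $s_j'\le2^{K-4}\gamma$. Applying (9) to $p$ gives $\gamma'\ge(1-\tau/32)\gamma$. This outer index therefore has $\rho_j'\le2^{K-3}$.

For every inner index, (9) and $2^{\ell_j}\le4\rho_j$ give

$$\rho_j'\le\rho_j\,\frac{1+\tau/16}{1-\tau/32}\le\rho_j\,e^{\tau/8}.$$

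As $e^{1/8}<2$, an index that has reached $\rho_j\le2^{K-3}$ stays inner for the rest of these steps. The $n+1$ steps thus turn $n+1$ distinct indices from outer to inner, which is impossible. $\square$

### 3.2 Skipping Empty Scales

A linear rate alone gives neither finite termination nor a bound independent of $c$. Both come from the following lemma. It concerns iterates at which all inequalities in the range of the barrier can be satisfied almost with equality.

**Lemma 6** *Let $\delta\ge0$. Suppose some slack vector $\bar s$ satisfies $|\bar s_j|\le\delta$ for all $j$ with $s_j\le2^K\gamma$. If $\gamma'>2^{2K}\delta$, then*

*(i) $\rho_j'\le(1+\frac1{2n})\rho_j$ for every index $j$ that is inner at $s$, and*

*(ii) $\rho_j'\le2^{K-3}$ for some index $j$ that is outer at $s$.*

*Proof.* By (6) and the minimality of $\hat s$,

$$\|\hat s\|_s\le\|\bar s\|_s\le n\sqrt{8L}\,\delta .$$

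Lemma 1 then gives

$$|\hat s_j|\le\epsilon:=2^{K+8L}\delta\qquad\text{for inner } j. \tag{14}$$

The hypothesis implies $\gamma'>0$ and $\epsilon\le2^{-4L}\gamma'$.

We first exclude $\lambda\ge1$. In that case

$$0\ge\dot\phi(1)=2\Psi(\hat s)+\sum_tw_t\,\hat s_t^-\,s_t .$$

The terms with $s_t<0$ contribute at least $-\|\hat s\|_s\|s\|_s\ge-8n^2L\delta\gamma$ to the sum, and all other contributions are nonnegative. For outer $j$, the term $(j,j,0)$ contributes $4\hat s_j^-s_j\ge4\gamma\hat s_j^-$. Hence $\hat s_j^-\le2n^2L\delta\le\epsilon$.

Together with (14), this gives $\gamma(\hat s)\le\epsilon$. From $\Psi(s')\le\Psi(\hat s)$ and (3) we get $\gamma'\le n\sqrt{2L}\,\epsilon<\gamma'$, a contradiction.

Thus $0<\lambda<1$. Put $\beta=(1-\lambda)\gamma$ and use $s'=(1-\lambda)s+\lambda\hat s$. The index $p$ shows that $\beta\le\gamma'+\epsilon$. For inner $j$ we obtain

$$s_j'\le\rho_j\beta+\epsilon\le\rho_j(\gamma'+2\epsilon),$$

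which proves (i).

For (ii), let $F'=-\nabla\Psi(s')\ge0$. The line search is exact, so $F'^Td=0$. By (3) and (5),

$$4\gamma'^2\le2\Psi(s')=-F'^Ts'=-F'^T\hat s. \tag{15}$$

We have $\|F'\|_1\le8n^2L\gamma'$. By (14), the inner indices contribute at most $8n^2L\gamma'\epsilon\le\gamma'^2$ to the right side of (15).

Suppose that (ii) fails, and let $j$ be outer. Then $s_j'>2^{K-3}\gamma'$. A term containing $j$ can be violated at $s'$ only if it has the form $(i,j,k)$ with $k\ge K-2$, and its violation is at most $\gamma'$. Therefore

$$F_j'\le32n\,w_K2^{-K}\gamma' .$$

Also, by (9),

$$-\hat s_j=-s_j'-(1-\lambda)d_j\le2^{K+4L}\beta\le2^{K+4L+1}\gamma' .$$

The outer indices thus contribute at most $64n^22^{-8L}\gamma'^2\le\gamma'^2$. The right side of (15) is then at most $2\gamma'^2$, a contradiction. $\square$

### 3.3 Proof of the Main Theorem

The remaining point is that the right-hand side matters at only a few scales. This principle also underlies [8] and [17].

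Consider a finite initial part of a run. A set $\mathcal V\subset[0,\infty)$ containing $0$ is called a *set of scales* if the following holds at each iterate $s$ from which a step is taken. There is a slack vector $\bar s$ such that, for every $j$ with $s_j\le2^K\gamma$, the number $|\bar s_j|$ is at most some element of $\mathcal V\cap[0,2^{2K}\gamma]$.

**Proposition 2** *Suppose the positive elements of a set of scales are covered by $r$ intervals $[v,\Gamma v]$, where $v>0$ and $\Gamma\ge1$. Then the number of steps is at most*

$$rN(5K+\log_2\Gamma+1)+(r+1)(n+1).$$

*Proof.* Put $\eta=\sqrt{\Psi(s)/2}$. This quantity decreases along the run, and $\gamma\le\eta\le2^{2L}\gamma$ by (3). We count the iterates from which a step is taken.

Call an iterate *critical* if $\eta\in[2^{-2K}v,\,2^{3K}\Gamma v]$ for one of the $r$ intervals. By Proposition 1, $\eta$ is at least halved in every $N$ steps. So there are at most $rN(5K+\log_2\Gamma+1)$ critical iterates.

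Group the other iterates by the set of intervals for which $\eta<2^{-2K}v$. This yields at most $r+1$ groups, each consisting of consecutive iterates. Fix a group. Let $\delta$ be the largest endpoint $\Gamma v$ among the remaining intervals, or $\delta=0$ if none remains.

Throughout the group we have $\eta>2^{3K}\delta$, and hence $\gamma>2^{2K}\delta$. Also, every element of $\mathcal V\cap[0,2^{2K}\gamma]$ is at most $\delta$. Lemma 6 therefore applies to each step between two iterates of the group.

Each such step takes an outer index to $\rho_j\le2^{K-3}$. Since $(1+\frac1{2n})^n<2$, that index stays inner during the next $n$ such steps. So there cannot be $n+1$ such steps, and the group has at most $n+1$ iterates. $\square$

*Proof of Theorem 1.* A stop in Step 3 is correct by Lemma 3. It suffices to bound the length of an arbitrary finite initial part of the run.

(a) Let $\bar s$ be the last iterate of this part. Since $\lambda\le1$, (9) bounds the change of each slack in one step by $2^{K+4L}\gamma$. Sum these changes using Proposition 1 and $N\le2^{8L}$. For every earlier iterate $s$ this gives

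$$\|\bar s-s\|_\infty\le2^{K+4L}\cdot2N\eta\le2^{K+15L}\gamma .$$

Thus $s_j\le2^K\gamma$ implies $|\bar s_j|\le2^{2K}\gamma$, and $\{0,|\bar s_1|,\dots,|\bar s_n|\}$ is a set of scales. Proposition 2, with $r\le n$ and $\Gamma=1$, gives $O(nNK)=O(n^6L^5)$ steps.

(b) Let $\mathcal C$ be the set of elementary vectors of $\ker A$ with coprime integer entries. By Cramer's rule their entries are at most $\Delta_A$ in absolute value. Put

$$\mathcal V=\{0\}\cup\{|g^Tc|\mid g\in\mathcal C\}.$$

Given $s$, choose a maximal linearly independent set $B$ of columns among those with $s_j\le2^K\gamma$. Let $\bar s$ be a slack vector that vanishes on $B$. For any other $j$ with $s_j\le2^K\gamma$, there is $g\in\mathcal C$ supported in $B\cup\{j\}$ with $g_j\ne0$. Then

$$|\bar s_j|\le|g^T\bar s|=|g^Tc|=|g^Ts|\le n\Delta_A2^K\gamma\le2^{2K}\gamma .$$

So $\mathcal V$ is a set of scales.

Order $\mathcal C$ by increasing $|g^Tc|$, and keep each vector that is independent of its predecessors. Call the kept vectors $g^1,\dots,g^r$, where $r\le n$. Every $g\in\mathcal C$ is a combination of $g^1,\dots,g^q$ for some $q$ with $|c^Tg^q|\le|c^Tg|$. By Cramer's rule and integrality, the coefficients are at most $(n\Delta_A)^n$ in absolute value. Hence

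$$|c^Tg^q|\le|c^Tg|\le n(n\Delta_A)^n\,|c^Tg^q| .$$

Proposition 2 applies with at most $n$ intervals and $\Gamma=2^{(n+1)L}$. It gives $O(nN(K+nL))=O(n^6L^4(n+L))$ steps.

(c) The positive elements of the set $\mathcal V$ from (b) are now integers in $[1,2^{2L}]$. One interval suffices, and the bound becomes $O(NK)=O(n^5L^5)$. $\square$

### 3.4 Linear Programs

The optimal pairs of $(P)$ and $(D)$ are the solutions of

$$\pm(c^Tz-b^Ty)\le0,\qquad \pm(Az-b)\le0,\qquad A^Ty\le c,\qquad -z\le0. \tag{16}$$

The sum of the squared violations of (16) is the function $f^{(P),(D)}$ of [10]. The system has $\bar n=2n+2m+2$ inequalities, and its coefficient matrix has rank $n+m$.

For integer data let $\bar\Delta$ be the largest absolute subdeterminant of this matrix. The entries of $b$ and $c$ occur as coefficients, so $\bar\Delta$ also bounds the right-hand side. Theorem 1(c) yields the following result.

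**Corollary 1** *Let $A,b,c$ be integer, and let $L\ge30$ satisfy $2^L\ge\bar n\bar\Delta$. Form the function (2) for the system (16). In exact arithmetic and from every starting point, Algorithm 1 with unrestricted exact line search stops after $O(n^5L^5)$ steps. It returns exact optimal solutions of $(P)$ and $(D)$, or correctly reports that no optimal pair exists.*

By Hadamard's inequality, $L$ can be chosen of the order of the encoding length of the data.

### 3.5 The Armijo Rule

When the solution is unique, outer indices cannot block a step, and the line search need not be exact. The *Armijo step* is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\phi(\lambda)\le\phi(0)-\lambda\nu^2/4$.

**Proposition 3** *Let Assumption 1 hold and let $(S)$ have exactly one solution. Replace Step 4 by any step along $\Delta y$ whose function value is at most that of the Armijo step. Then the solution is reached from every starting point in $O(n^5L^5)$ steps.*

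*Proof.* Let $s^*$ be the slack vector of the solution and $Z=\{j\mid s_j^*=0\}$. By uniqueness the columns in $Z$ span $\mathbb R^m$, so every elementary vector of $\mathcal W$ has a nonzero entry in $Z$. By Lemma 2 the indices in $Z$ have level at most $L+1$. Conformal decomposition and (9) give

$$\|d\|_\infty\le2^{2L}V\gamma. \tag{17}$$

The hypothesis of Lemma 5 therefore holds for all $\theta\le1/V$. Every $\lambda\le1/(2V)$ passes the Armijo test, so each step decreases $f$ by at least $\nu^2/(16V)$. By (13), Proposition 1 holds with $N=O(n^4L^3)$.

By Lemma 2, $\{0,s_1^*,\dots,s_n^*\}$ is a set of scales. We follow the proof of Proposition 2. There are $O(nNK)=O(n^5L^5)$ critical iterates.

At any other iterate we have $\eta>2^{3K}\delta$. The bound (14) holds, as its proof does not involve the step length. Since $V\le2^{3L}$, (17) shows that $\hat s_j>0$ for outer $j$. Hence

$$\eta(\hat s)\le2^{2L}\epsilon\le2^{2K}\delta\le\eta/2 .$$

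By (5) the unit step passes the Armijo test. The next iterate then has $\eta\le2^{2K}\delta$ and leaves the group. Each of the at most $n+1$ groups thus consists of one iterate. $\square$

### 3.6 An Open Problem

Theorem 1 counts line searches, and one line search may cross many quadratic pieces. It therefore does not bound the number of segments of the Newton path of [10] for the function (2). Is that number polynomial in $n$ and $L$, possibly after a random perturbation of the coefficients $2^{-k}$? Our estimates do not control the ratio of two slacks that are both much smaller than $\gamma$. Such slacks contribute little to $f$, but their terms may switch on and off many times.

## 4 Concluding Remark

The generalized Newton method with exact line search solves linear programs with integer data in polynomially many steps, provided the optimality conditions are written with enough redundancy. The added inequalities come from a fixed formula that uses only the number of constraints and a bound on the conditioning of the matrix. Their squared violations act as a barrier that follows the current infeasibility, and the line search passes the scales at which the right-hand side has no influence. The bounds depend on $\log\kappa$, so they are not strongly polynomial in general, and they say nothing about the function $f_0$ without the added terms.
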